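\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{Coercive bilinear forms for elliptic operators of order $2k$\\
and sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elliptic operator is generated by many bilinear forms. A variational
Neumann problem, or a preconditioner for a stiff island, calls for one that is
coercive without boundary conditions. We determine when such a form exists on
all bounded Lipschitz domains, for real symmetric homogeneous operators and
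systems with constant coefficients. A semibounded form with bounded measurable
coefficients exists on every such domain if and only if the symbol is a sum of
squares. A coercive form whose leading coefficients are continuous up to the
boundary exists on every such domain if and only if the symbol satisfies a
slightly stronger algebraic condition, which we identify. A smooth boundary does
not always remove the obstruction. For every dimension, order and system size in
which a nonnegative symbol need not be a sum of squares, a nonempty open set of
elliptic operators has no semibounded form on any bounded $C^1$ domain. Some
second order systems in three dimensions have none on any bounded Lipschitz
domain. We also derive consequences for heterogeneous and high-contrast media.
\end{abstract}

\section{INTRODUCTION}

We consider the choice of a bilinear form for an elliptic operator of order $2k$
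when no boundary condition is imposed. This choice is the first step in the
preconditioner of Aksoylu and Yeter \cite{AY} for a plate with an island of
stiffness $m\gg1$. They write the island block of the stiffness matrix as
\begin{equation}\label{split}
K_{HH}(m)=m\,\mathcal N_{HH}+R
\end{equation}
and need the Neumann matrix $\mathcal N_{HH}$ to be semidefinite with a small
kernel. The form $\int|\Delta u|^2$ is not coercive on the island, so they add a
term that leaves the biharmonic operator unchanged and restores coercivity. For
order $2k$, their strategy \cite[\S6]{AY} requires a form that is coercive on
the island and generates the given operator exactly. They leave the anisotropic
case open. Our aim is to decide which operators allow such a modification.

The answer involves sums of squares. Let $L$ be a real symmetric homogeneous
operator or system with constant coefficients. We prove that $L$ has a
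semibounded form on every bounded Lipschitz domain exactly when its symbol is a
sum of squares (Theorem~\ref{thm:sos}). The form may depend on the domain and may
have arbitrary bounded measurable coefficients. Among forms whose leading
coefficients are continuous up to the boundary, we also find the necessary and
sufficient condition for a coercive one to exist on every such domain
(Theorem~\ref{thm:coercive}). Some operators fail on all these domains at once
(Theorem~\ref{thm:smooth}). For instance, the system
\begin{equation}\label{Ldelta}
L_\delta u=-(4+\delta)\Delta u+3\nabla\operatorname{div}u
+3\,(\partial_3^2u_1,\ \partial_1^2u_2,\ \partial_2^2u_3)
\end{equation}
is strongly elliptic for $\delta>0$. For small $\delta$, it has no semibounded
form on the ball or on any other bounded Lipschitz domain in $\R^3$. Whichever
form is chosen, its Neumann matrix is indefinite on all sufficiently fine
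conforming discretizations.

The coercivity of a \emph{given} form is a classical subject. Aronszajn
\cite{Ar} and Smith \cite{Sm} showed that $\sum_a\int|\ell_a(\partial)u|^2$ is
coercive exactly when the $\ell_a$ have no nontrivial common complex zero; see
also Ne\v{c}as \cite{Ne}. Agmon \cite{Ag} characterized the coercive forms,
including indefinite ones, on smooth domains. Related boundary conditions govern
elastic stability \cite{BM}. Positivity of the form is a standing hypothesis in
work on higher order Neumann problems, such as \cite{BHM,Su}.

The problem of whether a given \emph{operator} has some coercive form was taken
up by Verchota. In \cite{Ve1} he found positive definite sums of squares for
which every representation fails the Aronszajn--Smith test. In \cite{Ve2} he
constructed a family of fourth order elliptic operators, and nonsmooth convex
domains in $\R^6$, for which no form with constant coefficients is coercive.
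This is the closest earlier result. We know of no earlier characterization of
the operators, and of no earlier example on a smooth domain.

Several ingredients come from elsewhere. Thin domains are known to convexify an
energy \cite{ABP}. The difficulty here is that the coefficients may grow without
bound as the domain becomes thinner, and Lemma~\ref{lem:apriori} is designed to
overcome this. Our defect matrices are an elementary version of defect measures
\cite{Ta}, and negative norms are used as in \cite{Ne}. The polynomials in our
examples are built on those of \cite{CKL,LL,Ro}, and their zeros are used in the
manner of Hilbert \cite{Hi}.

Our characterizations concern all Lipschitz domains together, and not one fixed
domain. If discontinuous leading coefficients are allowed, we leave coercivity
undecided for those elliptic sums of squares that violate the condition of
Theorem~\ref{thm:coercive}. All of them lie on the boundary of the cone of sums
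of squares. Thresholds such as the size of $\delta$ in \eqref{Ldelta} come from
compactness arguments and are not computed.

In \S\ref{sec:forms}, we describe the forms and reduce to cones. Thin cones and
semiboundedness are treated in \S\ref{sec:spa}, coercivity in
\S\ref{sec:coercive}, and smooth domains in \S\ref{sec:smooth}. In
\S\ref{sec:hetero}, we pass to variable and high-contrast coefficients. The
examples of \S\ref{sec:examples} show that the algebraic conditions involved are
distinct.

\section{THE UNDERLYING OPERATOR AND ITS BILINEAR FORMS}\label{sec:forms}

Let $n\ge2$ and $k,N\ge1$. Functions take values in $\R^N$, or in $\C^N$ when
complex exponentials are used. A \emph{symbol} is a polynomial
$P(\xi,v)=v^tP(\xi)v$, where $P(\xi)$ is a real symmetric $N\times N$ matrix of
homogeneous polynomials of degree $2k$ in $\xi\in\R^n$. Its operator is
\[
L=(-1)^kP(\partial).
\]
We call $P$ and $L$ \emph{elliptic} if $P(\xi,v)>0$ for all real $\xi\ne0$ and
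$v\ne0$. The largest modulus of a coefficient of $P$ is denoted by $|P|$.

\subsection{Gram matrices and bilinear forms}

Let $X$ be the Euclidean space of arrays indexed by the pairs $(\gamma,i)$ with
$|\gamma|=k$ and $1\le i\le N$. We put $D^ku=(\partial^\gamma u_i)$ and
$[\zeta,v]=(\zeta^\gamma v_i)$, so that
\[
D^k(e^{\zeta\cdot x}v)=e^{\zeta\cdot x}[\zeta,v].
\]
The dot product is bilinear throughout. We identify $\ell\in X$ with the
polynomial $\ell\cdot[\xi,v]$, and hence with an element of $\R[\xi]^N$. We write
$\ell(\partial)u=\ell\cdot D^ku$.

A real symmetric matrix $Q$ on $X$ is a \emph{Gram matrix} of $P$ if
\[
Q[\xi,v]\cdot[\xi,v]=P(\xi,v).
\]
Every symbol has one. The Gram matrices of the zero symbol form a space $\cZ$.
By Plancherel's theorem,
\begin{equation}\label{null}
\int_{\R^n}Z\,D^ku\cdot D^kw\,dx=0,\qquad Z\in\cZ,\quad u,w\in H^k(\R^n).
\end{equation}
Let $\Sigma$ be the set of sums of squares $\sum_a\ell_a^2$ with $\ell_a\in X$.
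These are the symbols with a positive semidefinite Gram matrix. It is standard
that $\Sigma$ is a closed convex cone, whose interior consists of the symbols
with a positive definite Gram matrix.

A \emph{form} on an open set $G$ is an expression
\begin{equation}\label{form}
a(u,w)=\int_GQ(x)D^ku\cdot D^kw\,dx+
\sum_{\substack{|\beta|,|\gamma|\le k\\|\beta|+|\gamma|<2k}}
\int_Ga_{\beta\gamma}(x)\partial^\gamma u\cdot\partial^\beta w\,dx
\end{equation}
with real bounded measurable coefficients and symmetric $Q(x)$. It has
\emph{principal symbol} $P$ if $Q(x)$ is a Gram matrix of $P$ for almost every
$x$. It \emph{generates} $L$ if $a(u,w)=\int_GLu\cdot w$ for
$u,w\in C_c^\infty(G)$. Testing with rapidly oscillating functions shows that a
form generating $L$ has principal symbol $P$. Our nonexistence results assume
only this weaker property. Complex or nonsymmetric coefficients give nothing
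more, since one can restrict $\operatorname{Re}a(u,u)$ to real $u$.

The form is \emph{coercive} if there are $c>0$ and $C$ such that
\begin{equation}\label{garding}
a(u,u)\ge c\|u\|_{H^k(G)}^2-C\|u\|_{L^2(G)}^2\qquad\text{for all }u\in H^k(G).
\end{equation}
It is \emph{semibounded} if this holds with $c=0$.

\begin{remark}
The estimate used in \cite[\S6]{AY} is $a(u,u)\ge c\|D^ku\|^2_{L^2(G)}$, for a
form without lower order terms on a bounded domain. It can be achieved exactly
when $P$ is interior to $\Sigma$. A positive definite Gram matrix gives it.
Conversely, testing with polynomials of degree $k$ shows that the mean of $Q$ is
positive definite. Such a test says nothing about \eqref{garding}, where the
$L^2$ term controls any finite-dimensional space.
\end{remark}

\subsection{Reduction to a cone}

Let $\Gamma$ be an open convex cone. We call $P$ \emph{admissible on} $\Gamma$ if
there is a bounded measurable field $Q$ of Gram matrices of $P$, invariant under
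dilations, such that
\begin{equation}\label{q}
q(u):=\int_\Gamma Q(x)D^ku\cdot\overline{D^ku}\,dx\ge0
\qquad\text{for all }u\in H^k(\Gamma).
\end{equation}
We call $\Gamma$ \emph{tangent} to $G$ at $x_0$ if the indicator function of
$(G-x_0)/r$ tends to that of $\Gamma$ in $L^1_{loc}$ as $r\to0$.

\begin{lemma}\label{lem:blowup}
If $G$ carries a semibounded form with principal symbol $P$, and $\Gamma$ is
tangent to $G$ at some point, then $P$ is admissible on $\Gamma$. If $P$ is
admissible on a half-space, the field $Q$ can be taken constant.
\end{lemma}

\begin{proof}
Extend the leading coefficient outside $G$ by a fixed Gram matrix of $P$. For
$u\in C_c^\infty(\R^n)$, put
\begin{equation}\label{rescale}
u_r(x)=r^{k-n/2}u\big((x-x_0)/r\big).
\end{equation}
As $r\to0$, these functions stay bounded in $H^k$ and tend to zero in $H^{k-1}$.
Along a sequence, $Q(x_0+r\,\cdot)$ converges weak$^*$ to a field of Gram
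matrices of $P$. For this field $a(u_r,u_r)\to q(u)$, so $q(u)\ge0$. By density,
\eqref{q} holds.

The fields of Gram matrices of $P$ that satisfy \eqref{q} and have a given
sufficiently large $L^\infty$ bound therefore form a nonempty convex weak$^*$
compact set. Dilations preserve this set, and the Markov--Kakutani theorem gives
an invariant field. On a half-space, we apply that theorem first to the
tangential translations, and then to the dilations acting on their fixed points.
The resulting field is constant.
\end{proof}

\section{SINGULAR PERTURBATION ANALYSIS ON THIN CONES}\label{sec:spa}

Write $x=(t,y)\in\R\times\R^{n-1}$ and $\xi=(\xi_1,\xi')$. Fix an open simplex
$\omega$ in the unit ball of $\R^{n-1}$ with $0\in\omega$, and define
\[
\Gamma_\eps=\{(t,y):t>0,\ y\in\eps t\,\omega\},\qquad
S_\eps=\Gamma_\eps\cap\{t<1\}.
\]
Thus $S_\eps$ is a thin simplex with a vertex at the origin. On a real
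exponential that decays in $\Gamma$, the energy \eqref{q} does not depend on the
choice of $Q$:
\begin{equation}\label{realexp}
q(e^{-\eta\cdot x}v)=P(\eta,v)\int_\Gamma e^{-2\eta\cdot x}\,dx.
\end{equation}
We first turn this identity into a bound on a much larger class of functions.
For $\phi$ in the Schwartz space $\cS$, write
$\phi(x)=\int e^{i\xi\cdot x}\hat\phi(\xi)\,d\xi$ and
$\|\phi\|_*=\int(1+|\xi|)^k|\hat\phi(\xi)|\,d\xi$.

\begin{lemma}\label{lem:apriori}
There is a constant $C$, depending only on $\omega,k,N$, with the following
property. If $Q$ is any field that makes a symbol $P$ admissible on $\Gamma_1$,
then
\begin{equation}\label{apriori}
q(e^{-t}\phi)\le C\,|P|\,\|\phi\|_*^2\qquad\text{for all }\phi\in\cS.
\end{equation}
In particular, the bound does not involve the size of $Q$.
\end{lemma}

\begin{proof}
For $\xi\in\R^n$ and $v\in\C^N$, put $\zeta=-e_1+i\xi$ and
\[
\rho(\xi,v):=q(e^{\zeta\cdot x}v)
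=\Big(\int_{\Gamma_1}e^{-2t}Q\,dx\Big)[\zeta,v]\cdot\overline{[\zeta,v]}.
\]
This is a polynomial of degree at most $2k$ in $\xi$ and a Hermitian form in $v$.
On the finite-dimensional space of such functions we use the norm
\[
\mu=\sup_{\xi,\ |v|=1}(1+|\xi|)^{-2k}|\rho(\xi,v)|.
\]
Since $q^{1/2}$ is a continuous seminorm on $H^k(\Gamma_1)$, the triangle
inequality applied to $e^{-t}\phi=\int e^{\zeta\cdot x}\hat\phi(\xi)\,d\xi$ gives
\begin{equation}\label{mu}
q(e^{-t}\phi)\le\mu\,\|\phi\|_*^2.
\end{equation}
It remains to prove $\mu\le C|P|$. If this fails, there are fields $Q_j$ with
$\mu_j=1$ and $P_j\to0$. Let
\[
Y=\{\phi\in\cS:\ q_j(e^{-t}\phi)\to0\}.
\]
By \eqref{mu}, $Y$ is a closed subspace of $\cS$. It contains every $\phi$ that
vanishes on $\Gamma_1$.

Fix a smooth $\chi$ with bounded derivatives of all orders, equal to $1$ near
$\overline{\Gamma_1}$ and supported within distance $1$ of it. Let
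$O=\{\eta\in\R^n:\eta_1>|\eta'|\}$. For $\operatorname{Re}z\in O$, the function
$\chi e^{-z\cdot x}v$ belongs to $\cS$ and depends holomorphically on $z$. By
\eqref{realexp}, it belongs to $Y$ when $z$ and $v$ are real.

Now let $T$ be a tempered distribution annihilating $Y$. It is supported in
$\overline{\Gamma_1}$. The holomorphic function
$\langle T,\chi e^{-z\cdot x}v\rangle$ vanishes on $O$, hence on $O+i\R^n$. So
the Fourier transform of $\chi e^{-t}T$ vanishes, and $T=0$. By the Hahn--Banach
theorem, $Y=\cS$.

In particular, $\chi e^{-t+2i\xi\cdot x}v\in Y$. Dilation invariance of $Q_j$
now gives
\[
2^{2k-n}\rho_j(\xi,v)=q_j(e^{2\zeta\cdot x}v)\longrightarrow0
\]
for every $\xi$ and $v$. In a finite-dimensional space this implies $\mu_j\to0$,
a contradiction.
\end{proof}

\begin{lemma}\label{lem:thin}
Suppose that $P_j\to P$, $\eps_j\to0$, and $P_j$ is admissible on
$\Gamma_{\eps_j}$. Then $P\in\Sigma$.
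\end{lemma}

\begin{proof}
We write $\eps=\eps_j$. Stretching $y$ by $1/\eps$ shows that the symbol
\[
\tilde P_j(\xi,v)=P_j\big((\xi_1,\xi'/\eps),v\big)
\]
is admissible on $\Gamma_1$. Let $q_j$ be a corresponding energy, and note that
$|\tilde P_j|=\mathcal O(\eps^{-2k})$.

Fix $\theta\in\R^{n-1}$ and $v\in\R^N$, and let
$u_j=e^{-2t-\eps\theta\cdot y}v$. By \eqref{realexp},
\begin{equation}\label{limit}
q_j(u_j)=P_j\big((2,\theta),v\big)\int_{\Gamma_1}e^{-4t-2\eps\theta\cdot y}dx
\longrightarrow c\,P\big((2,\theta),v\big),
\qquad c=\int_{\Gamma_1}e^{-4t}dx.
\end{equation}
Taylor's formula gives $u_j=w_j+\eps^{k+1}e^{-t}\phi_j$ on $\Gamma_1$, where
\[
w_j=e^{-2t}\sum_{|\gamma|\le k}\frac{(-\eps y)^\gamma}{\gamma!}\,\theta^\gamma v,
\qquad
\phi_j=\chi e^{-t}\,\frac{(-\theta\cdot y)^{k+1}}{k!}
\int_0^1(1-s)^ke^{-s\eps\theta\cdot y}ds\ v.
\]
On the support of $\chi$ we have $|y|\le t+2$. Hence the $\phi_j$ are bounded in
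$\cS$ once $\eps|\theta|\le1/2$. Lemma~\ref{lem:apriori} yields
\[
q_j(u_j-w_j)=\mathcal O(\eps^{-2k}\eps^{2k+2})=\mathcal O(\eps^2).
\]
Therefore $q_j(w_j)$ has the limit in \eqref{limit} as well.

Since $q_j\ge0$, the number $q_j(w_j)$ is a positive semidefinite quadratic form
in the monomials $\theta^\gamma v_i$, $|\gamma|\le k$. It thus equals
$\hat P_j((2,\theta),v)$ for some $\hat P_j\in\Sigma$ independent of $\theta$ and
$v$. Symbols form a finite-dimensional space and are determined by their values
on $\xi_1=2$. Hence $\hat P_j\to cP$, and $P\in\Sigma$ because $\Sigma$ is closed.
\end{proof}

We arrive at the first characterization, for which ellipticity is not needed.

\begin{theorem}\label{thm:sos}
For a symbol $P$, the following are equivalent.
\begin{enumerate}
\item[(a)] $P$ is a sum of squares.
\item[(b)] On every bounded Lipschitz domain, some semibounded form generates
$L$.
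\item[(c)] Every simplex carries a semibounded form with principal symbol $P$.
\end{enumerate}
If $P\notin\Sigma$, then $S_\eps$ carries no such form for any sufficiently small
$\eps$.
\end{theorem}

\begin{proof}
If $P=\sum_a\ell_a^2$, the nonnegative form
$\sum_a\int\ell_a(\partial)u\,\ell_a(\partial)w$ generates $L$. So (a) implies
(b), and (b) implies (c). If $S_{\eps_j}$ carries a semibounded form with
principal symbol $P$ along a sequence $\eps_j\to0$, then
Lemmas~\ref{lem:blowup} and \ref{lem:thin} give $P\in\Sigma$.
\end{proof}

\begin{remark}\label{rem:fe}
Suppose that $P$ is not admissible on some cone tangent to a bounded domain $G$,
and let $a$ be any form on $G$ with principal symbol $P$. By the proof of
Lemma~\ref{lem:blowup}, a sequence of functions \eqref{rescale} satisfies
$a(u_r,u_r)\le-c<0$. It tends weakly to zero, so sparse subsequences span
subspaces of any finite dimension on which $a$ is negative definite. Hence, for
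conforming finite element spaces that approximate every function in $H^k(G)$,
the number of negative eigenvalues of the (symmetrized) Neumann matrix tends to
infinity under refinement.
\end{remark}

\section{CONSTRUCTION OF COERCIVE FORMS}\label{sec:coercive}

A linear functional $\Lambda$ on symbols is \emph{positive} if
$\Lambda(\ell^2)\ge0$ for all $\ell\in X$. Its \emph{kernel} will mean the
subspace
\[
W_\Lambda=\{\ell\in X:\Lambda(\ell^2)=0\}.
\]
By duality, $P\in\Sigma$ if and only if $\Lambda(P)\ge0$ for every positive
$\Lambda$. We pair symmetric matrices by $\langle Q,M\rangle=\operatorname{tr}QM$.
The relation $M\ell\cdot\ell'=\Lambda(\ell\ell')$ identifies positive functionals
with the positive semidefinite matrices $M$ orthogonal to $\cZ$. Then
$\Lambda(P)=\langle Q,M\rangle$ for every Gram matrix $Q$ of $P$, and
$W_\Lambda=\ker M$.

For a subspace $W\subset X$, let $\langle W\rangle$ be the submodule of
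$\R[\xi]^N$ that it generates. We call $W$ \emph{saturated} if, for all
$\ell\in X$ and $s\ge1$,
\[
\xi^\gamma\ell\in\langle W\rangle\ \text{ for all }|\gamma|=s
\qquad\Longrightarrow\qquad\ell\in W.
\]
The condition that governs coercivity is
\begin{equation}\label{C}
\Lambda(P)>0\ \text{ for every nonzero positive $\Lambda$ whose kernel is
saturated.}\tag{C}
\end{equation}
It holds in the interior of $\Sigma$. It implies $P\in\Sigma$, because the
positive functionals with kernel $\{0\}$ are dense among all positive ones.

We need two auxiliary lemmas. For a bounded Lipschitz domain $G$, let $\cM(G)$ be
the set of \emph{defect matrices}
\begin{equation}\label{defect}
M=\lim_j\int_GD^ku_j\,(D^ku_j)^t\,dx,\qquad
u_j\rightharpoonup0\text{ in }H^k(G),\quad\|D^ku_j\|_{L^2(G)}\to1,
\end{equation}
with real $u_j$. Together, the lemmas show that the defect matrices of Lipschitz
domains are exactly the positive semidefinite matrices of trace one with
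saturated kernel.

\begin{lemma}\label{lem:defect}
The set $\cM(G)$ is compact and convex. Each of its elements has a saturated
kernel.
\end{lemma}

\begin{proof}
When $\|D^ku_j\|_{L^2}$ is bounded, weak convergence to zero in $H^k(G)$ is
equivalent to convergence to zero in $L^2(G)$. A diagonal argument therefore
shows that $\cM(G)$ is closed, and it is bounded. Given two sequences $u_j,u_j'$
as in \eqref{defect}, choose $j'=j'(j)$ so large that the mixed integrals of
$D^ku_j$ and $D^ku'_{j'}$ tend to zero. The sequence
$\sqrt\lambda\,u_j+\sqrt{1-\lambda}\,u'_{j'}$ then proves convexity.

Ne\v{c}as' inequality \cite{Ne} states that
$\|f\|_{H^{r}}\le C(\|f\|_{H^{r-1}}+\|\nabla f\|_{H^{r-1}})$ on a bounded
Lipschitz domain, for every integer $r$. By iteration,
\begin{equation}\label{necas}
\|f\|_{L^2(G)}\le C_s\Big(\|f\|_{H^{-1}(G)}
+\sum_{|\gamma|=s}\|\partial^\gamma f\|_{H^{-s}(G)}\Big).
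\end{equation}
The kernel $W$ of $M$ consists of the $\ell$ with $\ell(\partial)u_j\to0$ in
$L^2$. Suppose that $\xi^\gamma\ell\in\langle W\rangle$ for all $|\gamma|=s$, and
put $f_j=\ell(\partial)u_j$. By homogeneity, $\xi^\gamma\ell$ is a combination of
elements of $W$ with coefficients of degree $s$. Thus $\partial^\gamma f_j\to0$
in $H^{-s}$. Also $f_j\to0$ in $H^{-1}$ by compactness. By \eqref{necas},
$f_j\to0$ in $L^2$, that is, $\ell\in W$.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $M\ne0$ be positive semidefinite with saturated kernel $W$. After a rotation
of coordinates, the following holds for all small $\eps$. There are finitely many
real nonzero $u_a\in H^k(\Gamma_\eps)$ such that
\[
M=\sum_a\int_{\Gamma_\eps}D^ku_a\,(D^ku_a)^t\,dx.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E=\R[\xi]^N/\langle W\rangle$, and let $\mathcal E_0$ consist of
the elements annihilated by a power of the ideal $(\xi_1,\dots,\xi_n)$. This
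ideal is not among the finitely many associated primes of
$\mathcal E/\mathcal E_0$. Hence none of these primes contains all linear forms,
and some real linear form is not a zero divisor on $\mathcal E/\mathcal E_0$. We
rotate so that it is $\xi_1$.

Let $J\subset\C[\xi']^N$ be the submodule generated by the restrictions of the
elements of $W$ to $\xi_1=-1$. Take $\ell\in X\setminus W$. Then
$\ell(-1,\cdot)\notin J$. Otherwise, taking real parts and homogenizing would
give $\xi_1^s\ell\in\langle W\rangle$ for some $s$. The class of $\ell$ would lie
in $\mathcal E_0$, contrary to saturation.

By Krull's intersection theorem, there are a point $\theta\in\C^{n-1}$, with
maximal ideal $\mathfrak m_\theta$, and an integer $s$ such that
$\ell(-1,\cdot)\notin J+\mathfrak m_\theta^s\,\C[\xi']^N$. Choose a linear
functional that vanishes on this submodule but not on $\ell(-1,\cdot)$. It has
the form
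\[
f\mapsto\sum_{|\gamma|<s}c_\gamma\cdot\partial^\gamma f(\theta)
=\big(f(\partial_y)\cdot w\big)(0),\qquad
w(y)=e^{\theta\cdot y}\sum_{|\gamma|<s}c_\gamma y^\gamma.
\]
For $f\in J$, all derivatives of $f(\partial_y)\cdot w$ vanish at $0$, so this
function is zero. Consequently $u=e^{-t}w(y)$ satisfies $\ell'(\partial)u=0$ for
every $\ell'\in W$, while $\ell(\partial)u(0)\ne0$. The same is true of its real
part or of its imaginary part.

Let $E=W^\perp$. Consider the space of real functions $u=e^{-t}w(y)$ such that
$w$ is an exponential polynomial and $D^ku$ takes values in $E$. We have shown
that $u\mapsto D^ku(0)$ maps this space onto $E$.

Next, we can write $M=\sum_ab_ab_a^t$, where the matrices $b_ab_a^t$ form a basis
of the symmetric matrices on $E$. Indeed, take any such basis. Its sum is
positive definite on $E$, and a congruence carries this sum to $M$. Choose $u_a$
as above with $D^ku_a=e^{-t}h_a(y)$ and $h_a(0)=b_a$. Since exponential
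polynomials grow at most like $e^{C|y|}$, we have $u_a\in H^k(\Gamma_\eps)$ for
small $\eps$. By dominated convergence,
\[
\eps^{1-n}\int_{\Gamma_\eps}D^ku_a\,(D^ku_a)^t\,dx
=\int_{\Gamma_1}e^{-2t}h_a(\eps y)h_a(\eps y)^t\,dx
\longrightarrow b_ab_a^t\int_{\Gamma_1}e^{-2t}dx.
\]
The matrices on the left are symmetric matrices on $E$. For small $\eps$ they
therefore form a basis in which $M$ has positive coefficients. Multiplying each
$u_a$ by a positive constant finishes the proof.
\end{proof}

\begin{theorem}\label{thm:coercive}
For a symbol $P$, the following are equivalent.
\begin{enumerate}
\item[(a)] $P$ satisfies \eqref{C}.
\item[(b)] On every bounded Lipschitz domain, $L$ is generated by a coercive form
with constant coefficients and no lower order terms.
\item[(c)] Every simplex carries a coercive form with principal symbol $P$ whose
leading coefficient is continuous on the closed simplex.
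\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Fix a domain $G$ and a Gram matrix $Q_0$ of $P$. The map
\[
M\mapsto\big(\langle Q_0,M\rangle,\ \text{projection of $M$ onto }\cZ\big)
\]
sends $\cM(G)$ to a compact convex subset of $\R\times\cZ$. This subset misses
the ray $(-\infty,0]\times\{0\}$. Indeed, by Lemma~\ref{lem:defect}, an element
of $\cM(G)$ orthogonal to $\cZ$ is a nonzero positive functional with saturated
kernel. Strict separation gives $\lambda\ge0$ and $Z\in\cZ$ with
$\langle\lambda Q_0+Z,M\rangle>0$ on $\cM(G)$. By compactness we may increase
$\lambda$ slightly, and so assume $\lambda>0$. The Gram matrix
$Q=Q_0+Z/\lambda$ then satisfies
\begin{equation}\label{sep}
\langle Q,M\rangle\ge2c>0\qquad\text{for all }M\in\cM(G).
\end{equation}
The form $a(u,w)=\int_GQD^ku\cdot D^kw$ generates $L$. If \eqref{garding} failed
for this $c$ and every $C$, there would be $u_j$ with $\|u_j\|_{H^k}=1$ and
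$a(u_j,u_j)<c-j\|u_j\|^2_{L^2}$. A subsequence would produce $M\in\cM(G)$ with
$\langle Q,M\rangle\le c$, contradicting \eqref{sep}. This proves (b), which
implies (c).

Assume (c), and let $\Lambda\ne0$ be positive with saturated kernel. Apply
Lemma~\ref{lem:realize} to its matrix $M$, and take a coercive form on $S_\eps$
with continuous leading coefficient $Q$. Insert the rescalings \eqref{rescale} of
$u_a$, with $x_0=0$, into \eqref{garding} and let $r\to0$. We obtain
\[
\int_{\Gamma_\eps}Q(0)D^ku_a\cdot D^ku_a\,dx
\ge c\int_{\Gamma_\eps}|D^ku_a|^2dx.
\]
Summing over $a$ gives
$\Lambda(P)=\langle Q(0),M\rangle\ge c\operatorname{tr}M>0$.
\end{proof}

\section{OBSTRUCTIONS ON SMOOTH DOMAINS}\label{sec:smooth}

So far the obstructions came from a sharp vertex. We now show that a flat
boundary can be enough. For a unit vector $\nu$, let
$\Pi_\nu=\{x:x\cdot\nu>0\}$.

\subsection{Plane waves of zero energy}

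\begin{lemma}\label{lem:wave}
Let $Q$ be a constant Gram matrix of $P$ that satisfies \eqref{q} on $\Pi_\nu$.
If $P(\xi,v)=0$ for some real $\xi$ and $v$, then
\begin{equation}\label{neumann}
Q[\xi,v]\cdot[\xi+\sigma\nu,w]=0\qquad\text{for all }\sigma\in\R,\ w\in\R^N.
\end{equation}
In particular, $Q[\xi,v]\cdot[\nu,w]=0$. Moreover, the set of pairs $(P,\nu)$
such that $P$ is admissible on $\Pi_\nu$ is closed.
\end{lemma}

\begin{proof}
In this proof $t=x\cdot\nu$. For $\xi'\perp\nu$ and $U\in H^k(0,\infty)$, define
$\mathcal DU$ by $D^k(e^{i\xi'\cdot x}U(t))=i^ke^{i\xi'\cdot x}\mathcal DU(t)$.
By the tangential Fourier transform and continuity in $\xi'$, \eqref{q} is
equivalent to the nonnegativity of all the Hermitian forms
\[
q_{\xi'}(U,V)=\int_0^\infty Q\,\mathcal DU\cdot\overline{\mathcal DV}\,dt.
\]
Write $\xi=\xi'+\tau\nu$. Let $U_r=\psi(t/r)e^{i\tau t}v$, where
$\psi\in C_c^\infty(\R)$ is real and equals $1$ near $0$. For a fixed real
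$b\in X$, as $r\to\infty$,
\[
\mathcal DU_r=e^{i\tau t}\big(\psi(t/r)[\xi,v]+ir^{-1}\psi'(t/r)\,b
+\mathcal O(r^{-2})\big).
\]
Since $Q$ is real and symmetric, the terms of order $r^{-1}$ cancel in the
integrand of $q_{\xi'}(U_r,U_r)$. The integrand is
$\psi^2P(\xi,v)+\mathcal O(r^{-2})$ on an interval of length $\mathcal O(r)$.
Thus $q_{\xi'}(U_r,U_r)\to0$. By the Cauchy--Schwarz inequality,
\[
\int_0^\infty e^{i\tau t}\,Q[\xi,v]\cdot\overline{\mathcal DV}\,dt=0
\]
for every $V\in C_c^\infty[0,\infty)$. By truncation, this also holds for
$V=e^{i(\tau+\sigma)t}w$ with $\operatorname{Im}\sigma>0$. For this $V$, the
integral is a nonzero multiple of $Q[\xi,v]\cdot[\xi+\bar\sigma\nu,w]$. Hence the
polynomial in \eqref{neumann} vanishes identically. Its coefficient of $\sigma^k$
is $Q[\xi,v]\cdot[\nu,w]$.

For the last assertion, rotations reduce us to a fixed $\nu$ and symbols
$P_j\to P$, with constant matrices $Q_j$. Both the symbol and the forms
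$q_{\xi'}$ depend on $Q$ only through the polynomial
\[
\Phi_Q(\xi,v,\sigma,w)=Q[\xi,v]\cdot[\xi+\sigma\nu,w].
\]
We may therefore take $Q_j$ orthogonal to the kernel of the linear map
$Q\mapsto\Phi_Q$. If the $Q_j$ were unbounded, a subsequence of $Q_j/\|Q_j\|$
would converge to a nonzero matrix $Q$ with zero symbol that satisfies \eqref{q}
and is orthogonal to this kernel. But \eqref{neumann} would give $\Phi_Q=0$. So
the $Q_j$ are bounded, and a limit point makes $P$ admissible.
\end{proof}

Suppose that $P$ is nonnegative and that, for some real $\nu$ and $w$,
\begin{equation}\label{star}
[\nu,w]\in\operatorname{span}\{[\xi,v]:\ \xi,v\text{ real},\ P(\xi,v)=0\},
\qquad P(\nu,w)>0.
\end{equation}
We may normalize $|\nu|=1$. Then $P$ is not admissible on $\Pi_\nu$, since
Lemma~\ref{lem:wave} would give $P(\nu,w)=Q[\nu,w]\cdot[\nu,w]=0$.

\subsection{Symbols with many zeros}

We call $(n,k,N)$ a \emph{Hilbert triple} if
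\[
n=2,\qquad\text{or}\qquad k=1\text{ and }N\le2,\qquad\text{or}\qquad
(n,k,N)=(3,2,1).
\]
For these triples, and only for these, every nonnegative symbol is a sum of
squares \cite{Hi,CLR}.

\begin{lemma}\label{lem:zeros}
For every other triple there is a nonnegative symbol satisfying \eqref{star}.
\end{lemma}

\begin{proof}
We treat the four minimal triples first.

\emph{The triple $(3,1,3)$.} With indices modulo $3$, let
\begin{equation}\label{B}
B(\xi,v)=4|\xi|^2|v|^2-3(\xi\cdot v)^2-3\sum_j\xi_{j-1}^2v_j^2.
\end{equation}
This polynomial comes from one of the positive maps of Cho, Kye and Lee
\cite{CKL}. To check nonnegativity, normalize $|\xi|^2=3$ and put $p_j=\xi_j^2$.
Then $B/3=\sum_j(4-p_{j-1})v_j^2-(\xi\cdot v)^2$. By the Cauchy--Schwarz
inequality, it suffices to have $\sum_jp_j/(4-p_{j-1})\le1$. After clearing
denominators, this reads
\begin{equation}\label{cubic}
p_1^2p_2+p_2^2p_3+p_3^2p_1+p_1p_2p_3\le4.
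\end{equation}
Shift the indices so that $p_2$ is the median. Since
$p_3(p_2-p_1)(p_2-p_3)\le0$, the left side is at most $p_2(3-p_2)^2\le4$. If
\eqref{cubic} is strict, $B(\xi,\cdot)$ is positive definite.

The symbol $B$ vanishes at $\xi=v=(\pm1,\pm1,\pm1)$. It also vanishes at
$\xi=(\sqrt2,\pm1,0)$, $v=(1,\pm\sqrt2,0)$, with equal signs, and at their cyclic
shifts. Suppose that $\sum c_{ij}\xi_iv_j$ vanishes at all these points. The
first family gives $c_{ij}+c_{ji}=0$ for $i\ne j$. The second gives
$c_{11}+c_{22}=0$ and $2c_{12}+c_{21}=0$, with their cyclic shifts. Hence $c=0$.
So the zeros span $X$, and \eqref{star} holds for \emph{every} $\nu\ne0$, with
any nonzero $w\perp\nu$.

\emph{The triple $(3,2,2)$.} Substitute $v_j=(z_1+jz_2)\xi_j$, $j=1,2,3$, in $B$.
The resulting nonnegative symbol in $(\xi,z)$ vanishes, for all choices of signs
in $\xi$, when $(p;z)$ is one of
\[
(1,1,1;\,1,0),\quad(2,1,0;\,0,1),\quad(0,2,1;\,-1,1),\quad(1,0,2;\,-5,1).
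\]
Let $\ell\in X$ vanish at these points. By the sign symmetry, its coefficient of
$\xi_i\xi_j$, $i\ne j$, vanishes at two independent vectors $z$, and so is zero.
Thus $\ell$ is bilinear in $(p,z)$. The combination of the four tensors
$p\otimes z$ with weights $36,12,6,2$ equals $(26,24,10)\otimes(1,1)$. Hence
$\ell$ vanishes at $\nu=(\sqrt{1.3},\sqrt{1.2},\sqrt{0.5})$, $w=(1,1)$. The
symbol is positive there, because \eqref{cubic} is strict and $v\ne0$.

\emph{The triple $(3,3,1)$.} Robinson's polynomial \cite{Ro,CLR}
\begin{equation}\label{robinson}
\mathcal R(\xi)=\sum_i\xi_i^6-\sum_{i\ne j}\xi_i^4\xi_j^2+3\xi_1^2\xi_2^2\xi_3^2
\end{equation}
is nonnegative. Its zeros are the ten lines through $(1,\pm1,\pm1)$ and the
permutations of $(1,\pm1,0)$. No nonzero homogeneous cubic vanishes on all ten,
so the zeros span $X$.

\emph{The triple $(4,2,1)$.} Identify $\R^4$ with
$\mathcal V=\{\xi\in\R^5:\sum\xi_i=0\}$, and put
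\begin{equation}\label{F}
F_\lambda(\xi)=\sum_i\xi_i^4-\lambda\Big(\sum_i\xi_i^2\Big)^2.
\end{equation}
At a critical point of $\sum\xi_i^4$ on the unit sphere of $\mathcal V$, the
coordinates are roots of one cubic with no quadratic term. Up to order and scale,
the point is therefore one of
\[
(4,-1,-1,-1,-1),\quad(3,3,-2,-2,-2),\quad(1,-1,0,0,0),\quad(1,1,-1,-1,0).
\]
The critical values are $13/20$, $7/30$, $1/2$ and $1/4$. So $F_{7/30}$, a
multiple of the polynomial of Lax and Lax \cite{LL}, is nonnegative and vanishes
at the ten permutations of $(3,3,-2,-2,-2)$.

The products $\xi_i\xi_j$, $i<j$, form a basis of $X$. Index the ten zeros by
pairs as well. Let $A$ and $A'$ be the adjacency matrices for pairs that share
one index and no index, respectively. Their joint eigenvalues are
\begin{equation}\label{petersen}
(6,3),\quad(1,-2),\quad(-2,1),\qquad\text{with multiplicities }1,\ 4,\ 5.
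\end{equation}
The values of the basis at the zeros form the matrix $9I-6A+4A'$, with
eigenvalues $-15,-5,25$. Again the zeros span $X$.

\emph{Larger triples.} Every remaining triple dominates one of these four.
Property \eqref{star} survives when unused variables are added to $\xi$ or $v$.
To increase $k$, take finitely many zeros whose span contains $[\nu,w]$, and a
linear form $g(\xi)$ that vanishes at none of them and not at $\nu$. An
$\ell$ that vanishes at all zeros of $g^2P$ is divisible by $g$. The quotient
vanishes at the chosen zeros, and hence at $(\nu,w)$. So $g^2P$ satisfies
\eqref{star}.
\end{proof}

\begin{theorem}\label{thm:smooth}
\leavevmode
\begin{enumerate}
\item[(i)] For a Hilbert triple, every elliptic $L$ is generated by a constant
form that is coercive on all bounded Lipschitz domains.
\item[(ii)] For every other triple, there is a nonempty open set of elliptic
symbols $P$ such that no bounded $C^1$ domain carries a semibounded form with
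principal symbol $P$.
\item[(iii)] For $(n,k,N)=(3,1,3)$ and $(3,6,1)$, statement \textup{(ii)} holds
with ``Lipschitz'' in place of ``$C^1$''. In the first case, the open set can be
taken to contain the symbol of \eqref{Ldelta} for all small $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_I=|[\xi,v]|^2$, the symbol of the identity matrix. Part (i) is a classical
consequence of \cite{Hi,CLR}. For small $\delta>0$, the symbol $P-\delta P_I$ is
nonnegative and hence lies in $\Sigma$. So $P$ has a positive definite Gram
matrix.

For (ii), take $P$ and $\nu$ from Lemma~\ref{lem:zeros}. By
Lemma~\ref{lem:wave}, the elliptic symbols that are not admissible on $\Pi_\nu$
form an open set, which contains $P+\delta P_I$ for small $\delta>0$. A bounded
$C^1$ domain is tangent to $\Pi_\nu$ at a point that minimizes $x\cdot\nu$ over
its closure. Lemma~\ref{lem:blowup} gives the claim.

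For (iii), Rademacher's theorem shows that every Lipschitz domain is tangent to
some half-space. By Lemma~\ref{lem:wave} and compactness of the sphere, the
symbols admissible on no half-space form an open set. It suffices to find a
nonnegative symbol in this set and add $\delta P_I$. The symbol $B$ is one, and
$B+\delta P_I$ is the symbol of \eqref{Ldelta}.

In the scalar case, choose an invertible matrix $T$ such that each of the ten
zero lines of $\mathcal R\circ T$ meets the open positive octant. This is
possible because finitely many vectors in an open half-space lie inside a
simplicial cone. Put
\[
P(\xi)=(\mathcal R\circ T)(\xi_1^2,\xi_2^2,\xi_3^2).
\]
No nonzero homogeneous polynomial of degree at most $7$ vanishes on the zeros of
$P$. Indeed, each of its parity components
$\xi^\beta g(\xi_1^2,\xi_2^2,\xi_3^2)$, $\beta\in\{0,1\}^3$, would vanish there.
Then $g$ has degree at most $3$ and vanishes on the ten lines, so $g=0$.

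Suppose that $P$ is admissible on $\Pi_\nu$. For $\xi'\perp\nu$, write
\[
Q[\xi'+\tau\nu,1]\cdot[\xi'+\sigma\nu,1]=\sum_{j,l=0}^6c_{jl}(\xi')\tau^j\sigma^l,
\qquad c_{jl}=c_{lj}.
\]
The coefficient of $\sigma^l$ is homogeneous of degree $12-l$ in $\xi'+\tau\nu$,
and it vanishes on the zeros of $P$ by \eqref{neumann}. Hence $c_{jl}=0$ unless
$j,l\le4$. So $P$ has degree at most $8$ in $\tau$, which means that it vanishes
to order at least $4$ at $\nu$. This is impossible. We have
$\partial_1^2\mathcal R(1,1,1)=8$ and $\partial_1^2\mathcal R(1,1,0)=16$, so by
symmetry the nontrivial zeros of $\mathcal R$ have order two. The squaring map is
a local diffeomorphism at the nontrivial zeros of $P$, so these have order two as
well.
\end{proof}

\section{GENERALIZATION TO HETEROGENEOUS MEDIA}\label{sec:hetero}

\subsection{Variable principal symbols}

\begin{theorem}\label{thm:variable}
Let $a_0$ be a form on an open set $\Omega$ with continuous leading coefficient
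$Q_0$, and let $P_x$ be the symbol of $Q_0(x)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $P_x$ satisfies \eqref{C} for every $x\in\Omega$.
\item[(b)] Every Lipschitz domain $G\Subset\Omega$ carries a coercive form, with
leading coefficient continuous on $\overline G$, that agrees with $a_0$ on
$C_c^\infty(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
To derive (a) from (b), repeat the last part of the proof of
Theorem~\ref{thm:coercive} on a small copy of $S_\eps$ with its vertex at $x$.

Assume (a). For each point of $\overline G$, \eqref{sep} provides $Z\in\cZ$ such
that $Q_0(x)+Z$ is positive on $\cM(G)$ for all nearby $x$. This property is
convex in $Z$. A partition of unity therefore gives a smooth $\cZ$-valued field
$Z(x)$ such that $Q(x)=Q_0(x)+Z(x)$ satisfies \eqref{sep} on $\overline G$, with
one constant $c$.

The form $\int_GZD^ku\cdot D^kw$ generates an operator of order at most $2k-1$
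with smooth coefficients. That operator is also generated by a form made of lower
order terms only. Adding the difference of these two forms to $a_0$, we obtain a
form $a$ with leading coefficient $Q$ that agrees with $a_0$ on test functions.

Choose finitely many smooth $\psi_l$ with $\sum\psi_l^2=1$ on $\overline G$, and
points $x_l$, such that $\|Q-Q(x_l)\|\le c$ on
$\overline G\cap\operatorname{supp}\psi_l$. If $u_j$ is as in \eqref{defect},
then $D^k(\psi_lu_j)-\psi_lD^ku_j\to0$ in $L^2$. Applying \eqref{sep} to $Q(x_l)$
and $\psi_lu_j$ and summing, we find $\liminf a(u_j,u_j)\ge c$. Coercivity
follows as in Theorem~\ref{thm:coercive}.
\end{proof}

\subsection{Loss of stability at high contrast}

We return to the geometry of \cite{AY}. Let $\Omega$ be bounded, let
$\Omega_H\Subset\Omega$ be a Lipschitz island, and put
$\Omega_L=\Omega\setminus\overline{\Omega}_H$. Let $\alpha=m\ge1$ on $\Omega_H$
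and $\alpha=1$ on $\Omega_L$. A \emph{two-phase form} for $P$ is a form on
$\Omega$ whose leading coefficient is a Gram matrix of $\alpha(x)P$ almost
everywhere and is uniformly continuous on $\Omega_L$. It is known that a
particular elliptic form with discontinuous coefficients can violate G\aa rding's
inequality \cite{Zh}. The next theorem shows when all two-phase forms do.

\begin{theorem}\label{thm:contrast}
Let $P$ be elliptic.
\begin{enumerate}
\item[(i)] If $P\in\Sigma$, some two-phase form satisfies
$a(u,u)\ge c\|u\|_{H^k}^2$ on $H_0^k(\Omega)$, with $c>0$ independent of $m$ and
$\Omega_H$.
\item[(ii)] If $P\notin\Sigma$ and $\eps$ is small, there is $m_*=m_*(P,\eps)$
with the following property. When $\Omega_H$ is a translated and dilated copy of
$S_\eps$ and $m>m_*$, no two-phase form is semibounded on $H_0^k(\Omega)$.
\item[(iii)] For the symbols constructed in parts \textup{(ii)} and
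\textup{(iii)} of Theorem~\ref{thm:smooth}, the same conclusion holds for every
$C^1$ island and every Lipschitz island, respectively, with $m_*=m_*(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), use $\alpha Q$ with a constant positive semidefinite Gram matrix $Q$.
Then $a(u,u)\ge\int QD^ku\cdot D^ku$, and we conclude by Plancherel's theorem and
Poincar\'e's inequality.

For the other parts, let a two-phase form be semibounded on $H_0^k(\Omega)$. Let
$\Gamma$ be tangent to $\Omega_H$ at a boundary point. The rescaling
\eqref{rescale} gives a field $Q_H$ and a constant $Q_L$, both Gram matrices of
$P$, such that
\[
m\int_\Gamma Q_HD^ku\cdot D^ku\,dx
+\int_{\R^n\setminus\Gamma}Q_LD^ku\cdot D^ku\,dx\ge0,\qquad u\in H^k(\R^n).
\]
Fix a Gram matrix $Q_0$ of $P$ once and for all. By \eqref{null}, we may replace
$Q_L$ by $Q_0$ and $Q_H$ by $Q_H'=Q_H-(Q_L-Q_0)/m$. Taking for $u$ the image of
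$w\in H^k(\Gamma)$ under a bounded extension operator, we get
\[
\int_\Gamma Q_H'D^kw\cdot D^kw\,dx+\frac Cm\|w\|^2_{H^k(\Gamma)}\ge0.
\]
Here $C$ depends only on $Q_0$ and $\Gamma$, and can be taken the same for all
half-spaces. By Lemma~\ref{lem:blowup}, $P+(C/m)P_I$ is admissible on $\Gamma$.
In case (ii), Lemma~\ref{lem:thin} shows that a whole neighborhood of $P$ is not
admissible on $\Gamma_\eps$. In case (iii), we use the open sets in the proof of
Theorem~\ref{thm:smooth}. In both cases $m$ is bounded.
\end{proof}

\section{EXAMPLES}\label{sec:examples}

We compare the conditions on three scalar fourth order examples.

\subsection{An exact threshold in four dimensions}

The symbol $F_\lambda$ of \eqref{F} is elliptic for $\lambda<7/30$. We have
\[
F_{1/5}=\tfrac15\sum_{i<j}(\xi_i^2-\xi_j^2)^2.
\]
Let $W_0$ be the span of the $\xi_i^2-\xi_j^2$. These have no nontrivial common
complex zero with $\sum\xi_i=0$, since five signs cannot sum to zero.

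Suppose that $\sum c_i\xi_i^2$, with $\sum c_i=0$, vanishes on
$\mathcal V\cap\{\xi_1=0\}$. Then $c_i+c_j=0$ for $2\le i<j$, and so $c=0$. Hence
$\dim W_0=4$, and
\begin{equation}\label{nomultiple}
W_0\ \text{contains no nonzero multiple of }\xi_1.
\end{equation}

Following Grigoriev \cite{Gr}, let $\Lambda_0$ take the value $1$, $-1/4$ or
$3/8$ on a quartic monomial with $0$, $2$ or $4$ odd exponents. It annihilates
the multiples of $\sum\xi_i$, so it is a functional on quartics on $\mathcal V$.
Its matrix in the basis $\xi_i\xi_j$ is $I-\frac14A+\frac38A'$. By
\eqref{petersen}, the eigenvalues are $5/8$, $0$ and $15/8$. Thus $\Lambda_0$ is
positive, its kernel is $W_0$, and $\Lambda_0(F_\lambda)=5-25\lambda$.

For $\lambda\le1/5$, the Aronszajn--Smith theorem gives a coercive form on every
bounded Lipschitz domain. For $\lambda>1/5$, Theorem~\ref{thm:sos} excludes even
a semibounded form on a sufficiently thin simplex. For $\lambda$ close to $7/30$,
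the proof of Theorem~\ref{thm:smooth} excludes one on every bounded $C^1$ domain.

\subsection{An elliptic sum of squares that violates (C)}

We borrow from Verchota \cite{Ve1,Ve2} the device of adjoining two variables and
one square. On $\mathcal V\times\R^2$, consider the elliptic symbol
\[
P=F_{1/5}(\xi)+g^2,\qquad g=\sigma^2+\tau^2-\xi_1^2.
\]
The functional
\[
\Lambda(f)=\int_0^{2\pi}\Lambda_0\big(f(\xi,\xi_1\cos\theta,\xi_1\sin\theta)\big)
\,d\theta
\]
is nonzero and positive, and $\Lambda(P)=0$. A quadratic $\ell$ lies in its
kernel exactly when $\ell(\xi,\xi_1\cos\theta,\xi_1\sin\theta)\in W_0$ for all
$\theta$. The nonconstant Fourier coefficients of this expression are multiples
of $\xi_1$, so they vanish by \eqref{nomultiple}. Hence $W_\Lambda=W_0+\R g$. As
$g$ is monic in $\tau$, the variable $\sigma$ is not a zero divisor modulo
$\langle W_\Lambda\rangle$. So $W_\Lambda$ is saturated and \eqref{C} fails. This
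recovers the phenomenon found in \cite{Ve2}.

\subsection{A symbol for which the constant coercive forms are indefinite}

Take variables $\xi\in\mathcal V$ and $Y=(\eta_0,\dots,\eta_3,\tau)$, subject to
$\xi_1=s(Y):=\eta_1+\eta_2+\eta_3$. On this eight-dimensional space, let
\[
P=F_{1/5}(\xi)+\sum_{i=0}^3g_i(Y)^2,\qquad
g_0=\tau^2+\eta_0^2-2s^2,\quad g_i=\eta_i^2-\eta_0\eta_i\ \ (1\le i\le3).
\]
The four quadrics $g_i$ meet in $\C\mathbb P^4$ in sixteen distinct points, given
by $\eta_0=1$, $\eta_i\in\{0,1\}$ and $\tau^2=2s^2-1$. By B\'ezout's theorem,
they meet transversally. Fourteen of the points are real and have $s\ne0$. The
other two, $Y_\pm$, are not real and have $s=0$.

We check \eqref{C}. Let $\Lambda$ be positive with saturated kernel $W$ and
$\Lambda(P)\le0$. Then $W$ contains $W_0$ and all the $g_i$, so its complex
projective zeros are among $(0,Y_\pm)$. By transversality, $s$ belongs to
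$\langle W\rangle$ locally at these two points. Saturation gives
$\xi_1^2=s^2\in W$, and hence $\xi_i^2\in W$ for all $i$. If a sum $\sum l_a^2$
of squares of linear forms lies in $W$, then $\Lambda(l^2\sum l_a^2)=0$ for each
linear $l$, and so all products $l\,l_a$ lie in $W$. We apply this in turn to the
$\xi_i^2$, to $\tau^2+\eta_0^2$, and to the $\eta_i^2$. It follows that $W=X$ and
$\Lambda=0$.

On the other hand, let $\ell^2$ occur in any representation of $P$ as a sum of
squares. Scale the fourteen real points $Y$ so that $s(Y)=1$. Since
$P(\xi,\xi_1Y)=F_{1/5}(\xi)$, applying $\Lambda_0$ gives
$\ell(\xi,\xi_1Y)\in W_0$. By \eqref{nomultiple}, this element is the same for
all fourteen points. Fix $\xi^0\in\mathcal V$ with $\xi^0_1=1$. For a suitable
constant $c$, the quadratic
\[
Y\mapsto\ell\big(s(Y)\xi^0,Y\big)-c\,s(Y)^2
\]
vanishes at the fourteen points. Modulo $g_0$, write it as
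$h_0(\eta)+\tau h_1(\eta)$. On $\eta_0=1$, both $h_0$ and $h_1$ have degree at
most two and vanish at seven vertices of the unit cube. They therefore vanish at
the eighth, and $\ell(0,Y_\pm)=0$.

Every representation of $P$ thus fails the Aronszajn--Smith test, so no constant
positive semidefinite Gram matrix gives a coercive form. Nevertheless,
Theorem~\ref{thm:coercive} provides a constant coercive form on each bounded
Lipschitz domain. Condition \eqref{C} therefore lies strictly between having an
Aronszajn--Smith representation and being an elliptic sum of squares.

\begin{thebibliography}{99}

\bibitem{ABP} {\sc E.~Acerbi, G.~Buttazzo, and D.~Percivale}, {\em A variational
definition of the strain energy for an elastic string}, J. Elasticity, 25 (1991),
pp.~137--148.

\bibitem{Ag} {\sc S.~Agmon}, {\em The coerciveness problem for
integro-differential forms}, J. Analyse Math., 6 (1958), pp.~183--223.

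\bibitem{AY} {\sc B.~Aksoylu and Z.~Yeter}, {\em Robust multigrid preconditioners
for the high-contrast biharmonic plate equation}, arXiv:0910.0487, 2009.

\bibitem{Ar} {\sc N.~Aronszajn}, {\em On coercive integro-differential quadratic
forms}, in Conference on Partial Differential Equations, University of Kansas,
1954, pp.~94--106.

\bibitem{BM} {\sc J.~M. Ball and J.~E. Marsden}, {\em Quasiconvexity at the
boundary, positivity of the second variation and elastic stability}, Arch.
Rational Mech. Anal., 86 (1984), pp.~251--277.

\bibitem{BHM} {\sc A.~Barton, S.~Hofmann, and S.~Mayboroda}, {\em The Neumann
problem for higher order elliptic equations with symmetric coefficients},
arXiv:1703.06962, 2017.

\bibitem{CKL} {\sc S.~J. Cho, S.-H. Kye, and S.~G. Lee}, {\em Generalized Choi
maps in three-dimensional matrix algebra}, Linear Algebra Appl., 171 (1992),
pp.~213--224.

\bibitem{CLR} {\sc M.-D. Choi, T.-Y. Lam, and B.~Reznick}, {\em Real zeros of
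positive semidefinite forms. I}, Math. Z., 171 (1980), pp.~1--26.

\bibitem{Gr} {\sc D.~Grigoriev}, {\em Complexity of Positivstellensatz proofs for
the knapsack}, Comput. Complexity, 10 (2001), pp.~139--154.

\bibitem{Hi} {\sc D.~Hilbert}, {\em \"Uber die Darstellung definiter Formen als
Summe von Formenquadraten}, Math. Ann., 32 (1888), pp.~342--350.

\bibitem{LL} {\sc A.~Lax and P.~D. Lax}, {\em On sums of squares}, Linear Algebra
Appl., 20 (1978), pp.~71--75.

\bibitem{Ne} {\sc J.~Ne\v{c}as}, {\em Sur les normes \'equivalentes dans
$W_p^{(k)}(\Omega)$ et sur la coercivit\'e des formes formellement positives}, in
\'Equations aux d\'eriv\'ees partielles, Presses de l'Universit\'e de Montr\'eal,
1966, pp.~102--128.

\bibitem{Ro} {\sc R.~M. Robinson}, {\em Some definite polynomials which are not
sums of squares of real polynomials}, in Selected Questions of Algebra and Logic,
Nauka, Novosibirsk, 1973, pp.~264--282.

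\bibitem{Sm} {\sc K.~T. Smith}, {\em Formulas to represent functions by their
derivatives}, Math. Ann., 188 (1970), pp.~53--77.

\bibitem{Su} {\sc T.~Suslina}, {\em Homogenization of the Neumann problem for
higher-order elliptic equations with periodic coefficients}, arXiv:1705.08295,
2017.

\bibitem{Ta} {\sc L.~Tartar}, {\em H-measures, a new approach for studying
homogenisation, oscillations and concentration effects in partial differential
equations}, Proc. Roy. Soc. Edinburgh Sect. A, 115 (1990), pp.~193--230.

\bibitem{Ve1} {\sc G.~C. Verchota}, {\em Existence of positive definite
noncoercive sums of squares}, arXiv:0712.2167, 2007.

\bibitem{Ve2} {\sc G.~C. Verchota}, {\em Strongly elliptic linear operators
without coercive quadratic forms. I. Constant coefficient operators and forms},
J. Eur. Math. Soc., 16 (2014), pp.~2165--2210.

\bibitem{Zh} {\sc K.~Zhang}, {\em A counterexample in the theory of coerciveness
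for elliptic systems}, J. Partial Differential Equations, 2 (1989), pp.~79--82.

\end{thebibliography}
\end{document}
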